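\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\op}{\infty,\mathrm{op}}

\title{\bf Network Estimation beyond Stationarity:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for learning the network behind a high-dimensional time series usually require stationarity, which excludes unit roots and explosive growth. We determine how far this requirement can be relaxed for Gaussian vector autoregressions of fixed order $L$ on $P$ nodes. We assume that the absolute coefficients in each row and column, summed over lags, total at most $R$; that the innovation covariance is bounded and its inverse has bounded absolute row sums; and that the initial values are bounded by $P^\gamma$ for a fixed $\gamma\ge L+2$. The usual stationarity condition is $R<1$. For directed networks, the threshold for learning is also $R^*=1$. For undirected networks, meaning symmetric coefficient matrices, it is $R^*=(L+1)/(L-1)$, which is infinite when $L=1$. If $R<R^*$ and the series has length $T\gtrsim\log P$, a wavelet-type filter followed by linear programming estimates all the precision coefficients that define the conditional independence graph at the minimax entrywise rate $\sqrt{\log P/T}$, even when the series grows exponentially. If $R\ge R^*$, $P$ is large and $T\le P/2-1$, no procedure can detect an edge of weight $1/2$ uniformly over the class. The upper bound needs the autoregressive polynomial to be boundedly invertible only along one known path from the origin to the unit circle.
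\end{abstract}

\section{Introduction}

The analysis of a large multivariate time series often starts by asking which of its components interact. Two graphs are in common use. The conditional independence graph ($\mathcal{CIG}$) joins two series if they remain dependent given all the others; for a stationary Gaussian process it is the support of the inverse spectral density \citep{dahlhaus}. The underlying network of an autoregression, as in the generalised network autoregressive (GNAR) model of \citet{knight}, records which series drive which. In either case, the number of nodes $P$ may far exceed the length $T$ of the one available trajectory.

\citet{shelley} estimate both graphs from the wavelet coefficients of a stationary series, with guarantees that need $T$ to grow faster than $P^2$. Their COVID-19 application shows what stationarity costs: 50 of 140 hospital trusts fail a stationarity test and are set aside. Yet wavelets are well known to remove trends. Can a suitable wavelet recover the network of a series that has unit roots or grows exponentially? If so, where does this stop being possible?

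Series lengths logarithmic in $P$ are known to suffice both in the frequency domain \citep{jung,fiecas,deb} and for sparse autoregressions \citep{bento,basu,han}. These results bound the spectral density, the temporal dependence or the distance from instability, and they deteriorate as a root approaches the unit circle. \citet{mei} analyse the lasso with unit-root regressors. \citet{shen} and \citet{tirukkonda} remove mixing conditions for Glauber dynamics, which are not explosive.

The theory for unstable systems is low-dimensional. \citet{simchowitz} allow unit roots, and \citet{sarkar} allow explosive roots of geometric multiplicity one, in both cases with $T$ at least of order $P$. With repeated explosive roots, least squares is inconsistent \citep{phillips,sarkar}, already for two uncoupled nodes with the same coefficient. We know of no published result that recovers a network with unknown explosive roots when $T\ll P$.

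In this article we answer both questions for Gaussian autoregressions of fixed order $L$. We measure the interactions by a bound $R$ on the absolute row and column sums of the coefficients, so that $R<1$ is the familiar stationarity condition. With well-conditioned innovations and polynomially bounded initial values, Theorem~\ref{thm:threshold} identifies the threshold
\[
R^*=\frac{L+1}{L-1}\quad\text{for undirected networks},\qquad R^*=1\quad\text{for directed networks}.
\]
Below it, the precision coefficients defining the $\mathcal{CIG}$ can be estimated entrywise at the rate $\sqrt{\log P/T}$ of independent sampling, without any incoherence or degree condition. At or above it, the worst-case error stays constant until $T$ is of order $P$. In particular, for undirected first-order networks, explosive growth at any bounded rate costs only a constant factor. The lower bound uses large initial values and many weak edges, so it does not address bounded-degree networks or systems started from rest.

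Our estimator rests on a general result, Theorem~\ref{thm:upper}, which replaces stability on the whole unit disc by stability along a single path. It has two ingredients. The first is a filter whose gain never exceeds one, which passes a fixed band of frequencies, and which suppresses every mode of the system exponentially in the filter length. We obtain it by extending the construction of \citet{daubechies} from one point to a region of the complex plane. The second is an over-identified linear programme in the lagged covariances of the filtered series, which extends the constrained $\ell_1$ method of \citet{cai}.

The closest earlier use of filters is by \citet{marsden}, building on \citet{hazan}. They observe that a convolution applies a polynomial to the transition matrix, and use Chebyshev polynomials to predict marginally stable systems with nearly real spectrum. Their filters have exponentially large coefficients, whereas ours must preserve a constant fraction of the sample while cancelling exponential growth. Our filter exposes the non-causal stationary solution of an unstable system, which also appears in \citet{phillips} and, for systems with observed inputs, in \citet{altawaha}.

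Section~\ref{sec:background} fixes the model. Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:theory} states the main results. Section~\ref{sec:network} turns to the underlying network, and Section~\ref{sec:conclusions} discusses what remains open. All proofs are in the appendix, and none relies on the results of \citet{shelley}.

\section{Background}\label{sec:background}

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$-norm of a vector, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\op}$ for the largest absolute row sum. The matrix $|A|$ has entries $|A_{pq}|$. The unit circle is $\TT$, and $\int_\TT$ denotes integration against normalised arc length.

\subsection{Network Autoregressions and their Graphs}

Let $P\ge2$. We observe $X_1,\dots,X_T\in\mathbb R^P$ from
\begin{equation}\label{eq:model}
X_t=\sum_{l=1}^L A_lX_{t-l}+\varepsilon_t,
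\end{equation}
where the $\varepsilon_t$ are independent $N_P(0,\Sigma)$ vectors and $\Omega=\Sigma^{-1}$. The initial values $X_{1-L},\dots,X_0$ are fixed. Random initial values independent of the innovations are covered by conditioning. The network is \emph{undirected} if every $A_l$ is symmetric. Put
\[
\cA(u)=I-\sum_{l=1}^LA_lu^l,\qquad
\str(A)=\max\Big\{\Big\|\sum_l|A_l|\Big\|_{\op},\ \Big\|\sum_l|A_l|^\top\Big\|_{\op}\Big\}.
\]
We call $\str(A)$ the \emph{interaction strength}. The GNAR stationarity condition of \citet[Theorem 1]{knight} keeps the same row sums below one. Since a spectral norm is at most the larger of the absolute row and column sums,
\begin{equation}\label{eq:schur}
\Big\|\sum_l y_lA_l\Big\|_2\le \str(A)\max_l|y_l|\qquad\text{for all }y\in\mathbb C^L.
\end{equation}

Let $B_0=I$, $B_l=-A_l$ for $1\le l\le L$, and $B_l=0$ otherwise. Define the \emph{precision coefficients} $\Theta_h=\sum_lB_l^\top\Omega B_{l+h}$, so that
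\[
\Theta(z):=\cA(\bar z)^*\,\Omega\,\cA(\bar z)=\sum_{h=-L}^L\Theta_hz^{-h},\qquad z\in\TT .
\]
For a stationary process, $\Theta(e^{i\omega})$ is proportional to the inverse spectral density. Whatever the roots, the Gaussian likelihood shows that $\Theta_h$ is the $(t,t-h)$ block of the precision matrix of $(X_1,\dots,X_T)$ whenever $t\le T-L$. We therefore define the $\mathcal{CIG}$ by joining $p\ne q$ if $(\Theta_h)_{pq}\neq0$ for some $h$. Note also that
\begin{equation}\label{eq:top}
\Theta_{-h}=\Theta_h^\top,\qquad \Theta_L=-\Omega A_L .
\end{equation}
For diagonal $\Sigma$, the support of $\Theta_L$ is thus the network at lag $L$.

\subsection{Wavelet Filters and Unit Roots}

A simple identity suggests that wavelets can help. Take $L=1$, $\Sigma=I$ and a symmetric, stable $A_1$. The stationary covariance $(I-A_1^2)^{-1}$ diverges as an eigenvalue approaches one. The finest Haar coefficient $(X_{t+1}-X_t)/\sqrt2$, however, has covariance $(I+A_1)^{-1}$. This is unaffected by the divergence, and its inverse displays the network.

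The Haar filter removes only the root at one. The high-pass filter of \citet{daubechies} with $k$ vanishing moments removes it $k$ times, and has squared gain
\begin{equation}\label{eq:daub}
x^k\sum_{i=0}^{k-1}\binom{k+i-1}{i}(1-x)^i,\qquad x=|(1-z)/2|^2,\quad z\in\TT.
\end{equation}
We must remove up to $LP$ unknown roots, which may lie far outside the unit circle. To do so we change the polynomial $(1-z)/2$, shorten the sum, and take $k$ proportional to $T$.

\section{Proposed Wavelet-based Estimator}\label{sec:method}

\begin{assumption}[Bounded interactions]\label{ass:bounded}
For constants $R>0$ and $\nu\ge1$, we have $\str(A)\le R$, $\|\Sigma\|_2\le\nu$ and $\|\Omega\|_{\op}\le\nu$.
\end{assumption}

\begin{assumption}[Stability along a path]\label{ass:path}
There is a continuous path $\Gamma$ in the closed unit disc, from $0$ to a point of $\TT$, on which $\cA(u)$ is invertible with $\|\cA(u)^{-1}\|_2\le\kappa$.
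\end{assumption}

\paragraph{Practical interpretation of Assumptions~\ref{ass:bounded} and~\ref{ass:path}.}
Assumption~\ref{ass:bounded} limits the total weight at each node, but not its degree. Classical stability asks for $\cA(u)$ to be invertible on the whole closed disc. Assumption~\ref{ass:path} leaves one corridor free, and permits any number of unit or explosive roots, of any multiplicity, elsewhere. We take $L,R,\nu,\kappa$ and $\Gamma$ as known, and $\Sigma$ as unknown. Proposition~\ref{prop:undirected} below supplies $\Gamma$ and $\kappa$ for undirected networks.

\subsection{Filters for Explosive Modes}

We first find a polynomial that is small at every mode of the system.

\begin{proposition}\label{prop:g}
There are a real polynomial $g$ and a constant $\kappa'$, depending only on $(L,R,\kappa,\Gamma)$, with $\max_\TT|g|=1$ and $|g(0)|\le1/2$, such that under Assumptions~\ref{ass:bounded} and~\ref{ass:path} the function
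\[
H(z)=z^{-1}\cA(1/z)^{-1}
\]
is holomorphic on $\{z:|g(z)|>1/2\}$ and satisfies $\|H(z)\|_2\le\kappa'$ there.
\end{proposition}

For undirected first-order networks, $H(z)=(zI-A_1)^{-1}$ and the spectrum of $A_1$ lies in $[-R,R]$. One may then take
\[
g(z)=\Big(\frac{R^2-z^2}{R^2+1}\Big)^{\lceil R^2+1\rceil},
\]
which is at most $e^{-1}$ in modulus on that interval.

The filter $g^k$ alone would pass an ever narrower band as $k$ grows, and so waste most of the sample. We restore a fixed band as in \eqref{eq:daub}. For $\eta\in(0,1]$ and $N=\lfloor\eta k\rfloor$, define a real polynomial $w(z)=\sum_jw_jz^j$ by
\begin{equation}\label{eq:w}
w=g^kr,\qquad |r|^2=\sum_{i=0}^{N}\binom{k+i-1}{i}\big(1-|g|^2\big)^i\quad\text{on }\TT,\qquad \deg r\le N\deg g .
\end{equation}

\begin{proposition}\label{prop:w}
There are $\eta\in(0,1]$, $c_1>0$ and an arc $\mathcal I\subset\TT$ of positive length, depending only on $g$, such that for every $k\ge1$ the filter \eqref{eq:w} exists and satisfies
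\begin{enumerate}
\item[(i)] $|w|\le1$ on $\TT$;
\item[(ii)] $|w|^2\ge1/2$ on $\mathcal I$;
\item[(iii)] $|w(z)|\le e^{-c_1k}$ for every $z\in\mathbb C$ with $|g(z)|\le3/4$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:g} and~\ref{prop:w} are proved in Appendix~\ref{app:filter}.

\subsection{Precision Estimation from a Single Scale}

Fix $\rho\ge2$ such that $|g(z)|\le1$ implies $|z|\le\rho$. Set
\begin{equation}\label{eq:tuning}
k=\Big\lfloor\frac{T}{4\deg g}\Big\rfloor,\qquad m=2k\deg g,\qquad n=\Big\lfloor\min\Big\{\frac T4,\frac{c_1k}{4\log\rho}\Big\}\Big\rfloor .
\end{equation}
Then $\deg w\le m\le T/2$, and $n$ is proportional to $T$. Define the filtered coefficients and their lagged covariances by
\begin{equation}\label{eq:d}
d_t=\sum_{j=0}^mw_jX_{t+j},\qquad \hat M_h=\frac1n\sum_{t=1}^nd_{t+h}d_t^\top,\qquad \hat M_{-h}=\hat M_h^\top\qquad(0\le h\le3L).
\end{equation}
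Let $\Psi(j)=\sum_iw_iw_{i+j}=\int_\TT z^j|w|^2$ be the autocorrelation sequence of the filter.

We will show that $d_1,\dots,d_{n+3L}$ are exponentially close to a stationary process whose spectral density $f$ satisfies $\Theta f\approx|w|^2I$. Taking Fourier coefficients gives linear equations for the $\Theta_h$. We estimate their $p$th rows by row vectors $\vartheta_{-L},\dots,\vartheta_L$ solving
\begin{equation}\label{eq:lp}
\min\sum_{|h|\le L}\|\vartheta_h\|_1\quad\text{subject to}\quad
\Big\|\sum_{|h|\le L}\vartheta_h\hat M_{j-h}-\Psi(j)e_p^\top\Big\|_\infty\le\lambda\quad\text{for }|j|\le2L,
\end{equation}
where $e_p$ is the $p$th coordinate vector. There are $4L+1$ blocks of constraints for $2L+1$ blocks of unknowns. The extra constraints give entrywise accuracy without an incoherence condition.

\begin{algorithm}[H]
\caption{\texttt{WavLP} for Precision Estimation}\label{alg}
\KwIn{$X_1,\dots,X_T$, the polynomial $g$, and a tolerance $\lambda$.}
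\KwOut{$\hat\Theta_{-L},\dots,\hat\Theta_L$.}
Form the filter \eqref{eq:w}, with $\eta$ from Proposition~\ref{prop:w} and $k$ from \eqref{eq:tuning}\;
Compute $d_1,\dots,d_{n+3L}$ and the matrices $\hat M_h$ in \eqref{eq:d}\;
\For{$p=1,\dots,P$}{Solve \eqref{eq:lp} and let $\vartheta_h$ be row $p$ of $\hat\Theta_h$ (zero if infeasible)\;}
\end{algorithm}

The filter does not depend on the data. Once it is fixed, the algorithm needs one convolution, $3L+1$ covariance matrices, and $P$ linear programmes with $O(LP)$ variables and constraints.

\section{Theoretical Properties}\label{sec:theory}

For any estimator, write $\mathrm{err}(\hat\Theta)=\max_{|h|\le L}\|\hat\Theta_h-\Theta_h\|_\infty$.

\begin{theorem}[Entrywise bound under stability along a path]\label{thm:upper}
There are positive constants $c_0,C_0,C_1$, depending only on $(L,R,\nu,\kappa,\Gamma)$, with the following property. Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:path} hold, that $\delta\in(0,1)$, and that
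\[
T\ge C_0\log(P/\delta),\qquad \max_{1-L\le s\le0}\|X_s\|_\infty\le e^{c_0T}.
\]
Then Algorithm~\ref{alg} with $\lambda=C_1\sqrt{\log(P/\delta)/T}$ satisfies
\[
\mathrm{err}(\hat\Theta)\le C_0\sqrt{\frac{\log(P/\delta)}{T}}
\]
with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. On this event, thresholding $\hat\Theta$ at the stated bound selects no false edge of the $\mathcal{CIG}$, and selects every edge with a coefficient exceeding twice the bound in modulus.

Undirected networks satisfy Assumption~\ref{ass:path} well beyond the stationary region. Throughout, $(L+1)/(L-1)$ is read as $\infty$ when $L=1$.

\begin{proposition}\label{prop:undirected}
Let $R<(L+1)/(L-1)$. There are a radius $\Gamma$ of the unit disc and a constant $\kappa$, depending only on $(L,R)$, such that Assumption~\ref{ass:path} holds for all symmetric $A_1,\dots,A_L$ with $\|\sum_l|A_l|\|_2\le R$.
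\end{proposition}

Our main result shows that this range is exact. Fix $\gamma\ge L+2$. Let $\mathcal M_{\rm dir}(R)$ be the class of models \eqref{eq:model} that satisfy Assumption~\ref{ass:bounded} and whose initial values have entries bounded by $P^\gamma$. Let $\mathcal M_{\rm und}(R)$ be its undirected subclass.

\begin{theorem}[Sharp threshold for network estimation]\label{thm:threshold}
Let either $\mathcal M=\mathcal M_{\rm und}(R)$ and $R^*=(L+1)/(L-1)$, or $\mathcal M=\mathcal M_{\rm dir}(R)$ and $R^*=1$.
\begin{enumerate}
\item[(a)] Suppose $R<R^*$. There are $c,C>0$, depending only on $(L,R,\nu,\gamma)$, such that the following hold for $P\ge C$ and $T\ge C\log P$. For every model in $\mathcal M$, Algorithm~\ref{alg} has
\[
\mathrm{err}(\hat\Theta)\le C\sqrt{\log P/T}
\]
with probability at least $1-1/P$. Conversely, every estimator has $\mathrm{err}(\hat\Theta)\ge c\sqrt{\log P/T}$ with probability at least $1/2$ for some model in $\mathcal M$.

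\item[(b)] Suppose $R\ge R^*$. There is $C$, depending only on $L$, such that the following holds for $P\ge C$ and $T\le P/2-1$. Among models in $\mathcal M$ with $\Sigma=I$, consider
\begin{align*}
\mathcal H_0&:\ \text{nodes 1 and 2 lie in different components of the network},\\
\mathcal H_1&:\ (A_L)_{12}=(A_L)_{21}=1/2 .
\end{align*}
The two worst-case error probabilities of any test sum to at least $1-C/\sqrt P$, even if the initial values are known. Every estimator has $\mathrm{err}(\hat\Theta)\ge1/4$ with probability at least $1/3$ for some model in $\mathcal M$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:undirected} and part (a) are proved in Appendix~\ref{app:a}, and part (b) in Appendix~\ref{app:b}.

\paragraph{Practical interpretation of Theorem~\ref{thm:threshold}.}
The undirected threshold is $\infty,3,2,5/3,\dots$ for $L=1,2,3,4,\dots$. It always exceeds one, so a single filter and a single set of constants serve all undirected models with $\str(A)\le1$, however close their roots are to the unit circle.

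Below the threshold, some band of frequencies is inaccessible to the modes of the network, and the filter reads the graph from that band. At the threshold, a single node can sustain an oscillation at any frequency. A collection of such nodes can then imitate an arbitrary input through couplings too weak to be estimated. In a directed network, a chain of nodes achieves the same effect at strength one.

\section{Underlying Graph Discovery}\label{sec:network}

\citet{shelley} seek the underlying graph $\mathcal N$ of a GNAR process by clustering estimated precision entries, and assess this by simulation. Identity \eqref{eq:top} gives a route with an exact guarantee.

Let $\mathcal N$ be an undirected graph with adjacency matrix $G$ and degrees at most $d_{\max}\ge1$. Let $D$ be its diagonal matrix of degrees, with entry one at isolated nodes. The GNAR$(L,[1,\dots,1])$ model has
\[
A_l=\operatorname{diag}(\alpha_{l,1},\dots,\alpha_{l,P})+\beta_lD^{-1}G .
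\]
These matrices need not be symmetric, but a common diagonal similarity makes them so.

\begin{corollary}[Exact recovery of GNAR networks]\label{cor:gnar}
In this model, let $\Sigma$ be diagonal with entries in $[1/\nu,\nu]$, and let the initial values be bounded by $P^\gamma$. Suppose that
\[
\max_p\sum_{l=1}^L\big(|\alpha_{l,p}|+|\beta_l|\big)\le R_0<\frac{L+1}{L-1},\qquad |\beta_L|\ge\beta\in(0,1].
\]
There is $C=C(L,R_0,\nu,\gamma,d_{\max})$ such that, if $T\ge C\beta^{-2}\log(P/\delta)$, the pairs $p\ne q$ with $|(\hat\Theta_L)_{pq}|>\beta/(2\nu d_{\max})$ are exactly the edges of $\mathcal N$ with probability at least $1-\delta$.
\end{corollary}

For GNAR$(1,[1])$, the model used in the COVID-19 analysis of \citet{shelley}, any finite $R_0$ is allowed.

Directed networks can also be learned beyond stationarity when they have further structure. For first-order models there is an exact geometric criterion in terms of the numerical range $W(A_1)=\{v^*A_1v:v\in\mathbb C^P,\ \|v\|_2=1\}$.

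\begin{corollary}[Directed first-order networks]\label{cor:range}
Let $L=1$ and $R\ge1$, and let $K\subset\mathbb C$ be non-empty, compact and convex. Consider the models in $\mathcal M_{\rm dir}(R)$ with $W(A_1)\subset K$. If $K$ misses a point of the unit circle, the upper bound of Theorem~\ref{thm:threshold}(a) holds over this class, with constants that also depend on $K$. Otherwise, the conclusion of Theorem~\ref{thm:threshold}(b) holds.
\end{corollary}

For example, the upper bound holds if $(A_1+A_1^\top)/2\succeq-(1-\epsilon)I$ for a fixed $\epsilon>0$. This condition allows explosive positive feedback. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusions and Further Work}\label{sec:conclusions}

For Gaussian autoregressions with bounded interaction strength, well-conditioned innovations and polynomially bounded initial values, we have located the point at which the required series length jumps from logarithmic to at least linear in $P$. It is the stationarity boundary for directed networks, and lies strictly beyond that boundary for undirected ones.

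Several questions remain. We estimate the $\mathcal{CIG}$ and $\Omega A_L$, but not every coefficient matrix. For $L\ge2$ the latter are not determined by $\Theta$: the polynomials $1\pm au-u^2$ have the same modulus on $\TT$. We have not settled what happens above the threshold for bounded-degree networks, or for systems started from rest. Finally, our constants are not optimised and we report no numerical study. Cancelling exponential growth requires the linear model to hold, and the data to be recorded, to the accuracy of the innovations. The effect of model error therefore deserves separate investigation.

\appendix
\section{Proofs}

The constants $c,C>0$ may change from line to line. They depend only on the quantities listed in the result being proved.

\subsection{Proof of Propositions~\ref{prop:g} and~\ref{prop:w}}\label{app:filter}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
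By \eqref{eq:schur}, $\cA$ is Lipschitz on $\{|u|\le2\}$ with constant $RL2^{L-1}$. Its coefficients are real, so Assumption~\ref{ass:path} also holds on the conjugate path $\bar\Gamma$. Let $\mathcal V$ be the open neighbourhood of $\Gamma\cup\bar\Gamma$ of radius $\min\{1,(RL2^L\kappa)^{-1}\}$. A Neumann series gives $\|\cA(u)^{-1}\|_2\le2\kappa$ on $\mathcal V$.

The set $\mathcal V$ is connected, contains $0$ and lies in $\{|u|<2\}$. Hence
\[
\mathcal K=\mathbb C\setminus\{1/u:u\in\mathcal V,\ u\ne0\}
\]
is compact, is symmetric under conjugation, contains $\{|z|\le1/2\}$ and has connected complement. Off $\mathcal K$, the function $H$ is holomorphic and $\|H\|_2\le4\kappa$. The reciprocal $z_0$ of the endpoint of $\Gamma$ lies in $\TT\setminus\mathcal K$.

Runge's theorem states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Applied to $\mathcal K\cup\{z_0,\bar z_0\}$, it gives a polynomial $g_0$ within $1/3$ of $0$ on $\mathcal K$, and within $1/3$ of $1$ at $z_0$ and $\bar z_0$. Replacing $g_0(z)$ by $\{g_0(z)+\overline{g_0(\bar z)}\}/2$ preserves these bounds and makes the coefficients real. Then $g=g_0/\max_\TT|g_0|$ has $|g|\le1/2$ on $\mathcal K$, as required.
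\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
The sum in \eqref{eq:w} is a positive cosine polynomial of degree at most $N\deg g$. By the Fej\'er--Riesz theorem, it equals $|r|^2$ for a real polynomial $r$ of at most that degree.

Let $z\in\TT$ and $x=|g(z)|^2$. If $x=0$ then $w(z)=0$. Otherwise $|w(z)|^2=\mathbb P(F\le N)$, where $F$ counts the failures before the $k$th success in Bernoulli trials with success probability $x$. This proves (i). Since $\E F=k(1-x)/x$ and $N+1>\eta k$, Markov's inequality gives
\[
\mathbb P(F>N)\le\frac{1-x}{\eta x}\le\frac12\qquad\text{if }x\ge\frac{2}{2+\eta}.
\]
As $\max_\TT|g|=1$, the last condition holds on an arc. This proves (ii).

On $\TT$,
\[
|r|^2\le\binom{k+N}{N}\le\eta^{-N}(1+\eta)^{k+N}\le\{\eta^{-\eta}(1+\eta)^2\}^k .
\]
The maximum principle gives $|r(z)|\le\rho^{\deg r}\max_\TT|r|$ for $|z|\le\rho$. Thus $|g(z)|\le3/4$ implies
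\[
|w(z)|\le\Big\{\tfrac34\,\rho^{\eta\deg g}\,\eta^{-\eta/2}(1+\eta)\Big\}^k .
\]
The base tends to $3/4$ as $\eta\to0$. Fixing a small $\eta$ proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $a=c_1k$ and $\ell=\log(P/\delta)$. Taking $C_0$ large ensures that $k\ge T/(8\deg g)$, $n\ge cT$ and $n+3L+m\le T$. Set $c_0=c_1/(32\deg g)$, so that
\begin{equation}\label{eq:budget}
a\ge cT,\qquad e^{c_0T}\le e^{a/4},\qquad \rho^n\le e^{a/4}.
\end{equation}

We regard the initial values as additional inputs. Put $X_s=0$ for $s\le-L$, and $\xi_s=X_s-\sum_lA_lX_{s-l}$ for $s\ge1-L$. Then $\xi_s=\varepsilon_s$ for $s\ge1$, and $\|\xi_s\|_\infty\le(1+R)e^{c_0T}$ for $s\le0$. If $\cA(u)^{-1}=\sum_{j\ge0}\Phi_ju^j$ near $u=0$, then
\begin{equation}\label{eq:impulse}
X_t=\sum_{s=1-L}^t\Phi_{t-s}\xi_s .
\end{equation}

\begin{lemma}\label{lem:split}
We have $d_t=U_t+V_t$, where $U_t=\sum_{i=1}^mQ_i\varepsilon_{t+i}$ for fixed real matrices with $\|Q_i\|_2\le C$, and
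\begin{equation}\label{eq:V}
\|V_t\|_2\le C\rho^te^{-a}\max_{s\le t}\|\xi_s\|_2 .
\end{equation}
The covariances of $U$ are $M_h:=\E U_{t+h}U_t^\top=\int_\TT z^hf(z)$, with a Hermitian $f$ satisfying
\begin{equation}\label{eq:f}
\|f(z)\|_2\le C,\qquad \big\|\Theta(z)f(z)-|w(z)|^2I\big\|_2\le Ce^{-a}\qquad(z\in\TT).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta_1\in(1/2,3/5)$ and $\theta_2\in(7/10,3/4)$ that are not moduli of critical values of $g$. Let $\mathcal C_1$ and $\mathcal C_2$ be the positively oriented boundaries of $\{|g|<\theta_1\}$ and $\{|g|<\theta_2\}$. These are fixed smooth cycles, on which $|\zeta|\le\rho$, $\|H(\zeta)\|_2\le\kappa'$ and $|w(\zeta)|\le e^{-a}$. Near infinity, $H(\zeta)=\sum_j\Phi_j\zeta^{-j-1}$. Proposition~\ref{prop:g} and Cauchy's theorem therefore give
\begin{equation}\label{eq:cauchy}
\Phi_j=\frac1{2\pi i}\oint_{\mathcal C}\zeta^jH(\zeta)\,d\zeta,\qquad \mathcal C\in\{\mathcal C_1,\mathcal C_2\}.
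\end{equation}

Insert \eqref{eq:impulse} into the definition of $d_t$, and let $V_t$ collect the terms with $s\le t$. The coefficient of such a $\xi_s$ is
\[
\sum_jw_j\Phi_{t-s+j}=\frac1{2\pi i}\oint_{\mathcal C_1}\zeta^{t-s}w(\zeta)H(\zeta)\,d\zeta ,
\]
which has norm at most $C\rho^{t-s}e^{-a}$. Summing over $s$ proves \eqref{eq:V}.

The remaining terms form $U_t$, with $Q_i=\sum_{j\ge i}w_j\Phi_{j-i}$. Put $Q(z)=\sum_{i=1}^mQ_iz^i$. Then $M_h=\int_\TT z^hf$ with $f=Q\Sigma Q^*$. By \eqref{eq:cauchy}, for either cycle,
\begin{equation}\label{eq:Q}
Q(z)=\frac{z}{2\pi i}\oint_{\mathcal C}\frac{w(z)-w(\zeta)}{z-\zeta}\,H(\zeta)\,d\zeta .
\end{equation}
Fix $z\in\TT$, and note that $\|\Theta(z)\|_2\le\nu(1+R)^2$.

If $|g(z)|\ge2/3$, use $\mathcal C_1$, whose distance from $z$ is at least $c$. As $z$ is outside this cycle and $H$ vanishes at infinity,
\[
\frac1{2\pi i}\oint_{\mathcal C_1}\frac{H(\zeta)}{z-\zeta}\,d\zeta=H(z).
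\]
Since $zH(z)=\cA(\bar z)^{-1}$, equation \eqref{eq:Q} gives $\|Q(z)-w(z)\cA(\bar z)^{-1}\|_2\le Ce^{-a}$. Now $|w(z)|\le1$ and $\|\cA(\bar z)^{-1}\|_2\le\kappa'$, while $\cA(\bar z)^{-1}\Sigma\{\cA(\bar z)^{-1}\}^*=\Theta(z)^{-1}$. Both bounds in \eqref{eq:f} follow.

If $|g(z)|<2/3$, use $\mathcal C_2$, whose distance from $z$ is again at least $c$. Both $|w(z)|$ and $|w(\zeta)|$ are at most $e^{-a}$, so $\|Q(z)\|_2\le Ce^{-a}$. Thus \eqref{eq:f} holds here too.

In both cases $\|Q(z)\|_2\le C$, and so the Fourier coefficients $Q_i$ obey the same bound.
\end{proof}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, we have $\max_{|h|\le3L}\|\hat M_h-M_h\|_\infty\le C\sqrt{\ell/T}$.
\end{lemma}

\begin{proof}
The Hanson--Wright inequality \citep{rv} states that, for a standard Gaussian vector $Z$, a square matrix $J$ and $x>0$,
\[
|Z^\top JZ-\E Z^\top JZ|\le C\big(\|J\|_F\sqrt x+\|J\|_2x\big)
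\]
with probability at least $1-2e^{-x}$.

By \eqref{eq:f}, the stacked vector $(U_1,\dots,U_{n+3L})$ has covariance of norm at most $C$. Each entry of $n^{-1}\sum_{t\le n}U_{t+h}U_t^\top$ is a quadratic form in this vector, whose matrix has spectral norm $1/n$ and Frobenius norm $1/\sqrt n$. Take $x=C\ell$ and a union bound over the $(3L+1)P^2$ entries. With probability at least $1-\delta/2$, all are within $C\sqrt{\ell/T}$ of their means.

With probability at least $1-\delta/2$, we also have
\[
\max_{s\le T}\|\varepsilon_s\|_2\le\sqrt{2\nu P\log(4PT/\delta)} .
\]
For $C_0$ large enough, any fixed multiple of $T\sqrt{P\log(4PT/\delta)}$ is at most $e^{a/8}$. Lemma~\ref{lem:split} and \eqref{eq:budget} then give, for $t\le n+3L$,
\[
\|U_t\|_2\le e^{a/8},\qquad \|V_t\|_2\le e^{a/4}e^{-a}e^{a/4}e^{a/8}=e^{-3a/8}.
\]
Replacing $U$ by $d=U+V$ thus changes each entry by at most $3e^{-a/4}\le C\sqrt{\ell/T}$.
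\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Multiply the second relation in \eqref{eq:f}, and its adjoint, by $z^j$ and integrate. For every $j$,
\begin{equation}\label{eq:moments}
\Big\|\sum_h\Theta_hM_{j-h}-\Psi(j)I\Big\|_\infty\le\epsilon,\qquad
\Big\|\sum_hM_{j-h}\Theta_h-\Psi(j)I\Big\|_\infty\le\epsilon,
\end{equation}
where we take $\epsilon=C\sqrt{\ell/T}$ large enough to dominate both $Ce^{-a}$ and the bound in Lemma~\ref{lem:conc}. Work on the event of that lemma.

The row and column sums of $\sum_h|\Theta_h|$ are at most $b=\nu(1+R)^2$. Choose $C_1$ so that $\lambda=(b+1)\epsilon$. The true rows $e_p^\top\Theta_h$ are then feasible in \eqref{eq:lp}, so the solution satisfies $\sum_h\|\vartheta_h\|_1\le b$. The errors $\Delta_h=\vartheta_h-e_p^\top\Theta_h$ therefore satisfy $\sum_h\|\Delta_h\|_1\le2b$, and
\begin{equation}\label{eq:resid}
\Big\|\sum_h\Delta_hM_{j-h}\Big\|_\infty\le\lambda+b\epsilon+\epsilon=2\lambda\qquad(|j|\le2L).
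\end{equation}

Fix $|i|\le L$. Multiply the row vector in \eqref{eq:resid}, with $j=i-h'$, on the right by $\Theta_{h'}$, and sum over $|h'|\le L$. This step uses the extra constraints, and gives
\[
\Big\|\sum_h\Delta_h\sum_{h'}M_{i-h-h'}\Theta_{h'}\Big\|_\infty\le2b\lambda .
\]
By \eqref{eq:moments}, the inner sum is entrywise within $\epsilon$ of $\Psi(i-h)I$. Hence
\begin{equation}\label{eq:toeplitz}
\Big\|\sum_{|h|\le L}\Psi(i-h)\Delta_h\Big\|_\infty\le2b\lambda+2b\epsilon\le4b\lambda\qquad(|i|\le L).
\end{equation}

For $y\in\mathbb R^{2L+1}$, Proposition~\ref{prop:w}(ii) gives
\[
\sum_{i,h}y_iy_h\Psi(i-h)=\int_\TT|w|^2\Big|\sum_hy_hz^h\Big|^2\ge\frac12\int_{\mathcal I}\Big|\sum_hy_hz^h\Big|^2\ge c\|y\|_2^2 .
\]
The last step holds because a non-zero trigonometric polynomial cannot vanish on an arc. Inverting this $(2L+1)$-dimensional matrix in each coordinate of \eqref{eq:toeplitz} yields $\|\Delta_h\|_\infty\le C\lambda$ for all $h$ and all rows $p$. Enlarging $C_0$ completes the proof.
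\end{proof}

\subsection{Proof of Proposition~\ref{prop:undirected} and Theorem~\ref{thm:threshold}(a)}\label{app:a}

\begin{proof}[Proof of Proposition~\ref{prop:undirected}]
For $0<\omega\le\pi/(L+1)$, put
\[
\varrho(\omega)=\frac{\sin\{(L-1)\omega/2\}}{\sin\{(L+1)\omega/2\}},\qquad \chi=1+i\cot\frac{(L+1)\omega}{2}.
\]
As $\omega\to0$, $\varrho(\omega)\to(L-1)/(L+1)$. We may therefore fix $\omega$ with $R\varrho(\omega)<1$. For $1\le l\le L$,
\[
\big|\operatorname{Re}(\chi e^{il\omega})\big|=\frac{|\sin\{(L+1-2l)\omega/2\}|}{\sin\{(L+1)\omega/2\}}\le\varrho(\omega).
\]
Let $v\in\mathbb C^P$ be a unit vector. By symmetry the numbers $v^*A_lv$ are real, and
\[
\sum_l|v^*A_lv|\le|v|^\top\Big(\sum_l|A_l|\Big)|v|\le R .
\]
For $0\le s\le1$, it follows that
\[
\operatorname{Re}\{\chi\,v^*\cA(se^{i\omega})v\}=1-\sum_l(v^*A_lv)\,s^l\operatorname{Re}(\chi e^{il\omega})\ge1-R\varrho(\omega).
\]
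Thus $\|\cA(se^{i\omega})^{-1}\|_2\le|\chi|/\{1-R\varrho(\omega)\}$ along the whole radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Assumption~\ref{ass:path} holds by Proposition~\ref{prop:undirected} in the undirected case. In the directed case, \eqref{eq:schur} gives it on any radius, with $\kappa=1/(1-R)$. The upper bound is then Theorem~\ref{thm:upper} with $\delta=1/P$, since $P^\gamma\le e^{c_0T}$ once $T\ge(\gamma/c_0)\log P$.

For the lower bound, take $\Sigma=I$ and zero initial values. For $q=2,\dots,P$, let $A_L=\beta(e_1e_q^\top+e_qe_1^\top)$, with all other lags zero. Choose $\beta=\frac14\sqrt{\log P/T}$, which is at most $\min\{R,1/2\}$ for $C$ large. These models belong to both classes, and their matrices $\Theta_L$ are $\beta$-separated in $\|\cdot\|_\infty$.

Every coordinate has variance at most $1/(1-\beta^2)$. The Kullback--Leibler divergence from each model to white noise is therefore
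\[
\frac12\sum_t\E\|A_LX_{t-L}\|_2^2\le\frac43\beta^2T=\frac{\log P}{12}.
\]
By Fano's inequality, any estimator of $q$ errs with average probability at least
\[
1-\frac{(\log P)/12+\log2}{\log(P-1)},
\]
which exceeds $1/2$ for large $P$. An estimator with $\mathrm{err}(\hat\Theta)<\beta/2$ identifies $q$, so the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}\label{app:b}

We first show that a node of strength $(L+1)/(L-1)$ can oscillate at any frequency without being explosive. The trinomials used belong to the stability theory of two-delay equations \citep{kipnis}, and the triangle argument follows \citet{bohl}. We include a full proof.

\begin{lemma}\label{lem:osc}
Let $L\ge2$ and $\omega\in[0,\pi]$. There is a real polynomial $\varphi(u)=1-\sum_{l=1}^La_lu^l$ with $\sum_l|a_l|\le(L+1)/(L-1)$ that vanishes at $e^{i\omega}$ and has no zero in $\{|u|<1\}$.
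\end{lemma}

\begin{proof}
If $\omega/\pi=j/l$ with $l\le L$, take $1-(-1)^ju^l$. Otherwise $j/l<\omega/\pi<j'/l'$ for consecutive Farey fractions of order $L$. These satisfy $l,l'\le L$, $j'l-jl'=1$ and $l+l'\ge L+1$. Put
\[
\alpha=l\omega-j\pi>0,\qquad \beta=j'\pi-l'\omega>0 .
\]
Then $l'\alpha+l\beta=\pi$, and $\alpha+\beta<\pi$ because $l+l'\ge3$. Define
\[
x=\frac{\sin\beta}{\sin(\alpha+\beta)},\qquad y=\frac{\sin\alpha}{\sin(\alpha+\beta)},\qquad
\varphi(u)=1-(-1)^jxu^l-(-1)^{j'}yu^{l'} .
\]
We have $\varphi(e^{i\omega})=1-xe^{i\alpha}-ye^{-i\beta}=0$.

\emph{The coefficient bound.} Write $\sigma=\tan(\alpha/2)\tan(\beta/2)$, so that $x+y=(1+\sigma)/(1-\sigma)$. The angles $l'\alpha/2$ and $l\beta/2$ are complementary. By convexity of the tangent,
\[
ll'\sigma\le\tan(l'\alpha/2)\tan(l\beta/2)=1 .
\]
Since $ll'\ge l+l'-1\ge L$, we obtain $\sigma\le1/L$ and $x+y\le(L+1)/(L-1)$.

\emph{The location of the zeros.} For $0<s\le1$, consider the possibly degenerate triangle with vertices $0,1,v$, where $\operatorname{Im}v\ge0$, $|v|=xs^l$ and $|1-v|=ys^{l'}$, whenever it exists. Let $\alpha(s)$ and $\beta(s)$ be its angles at $0$ and $1$, and put $\phi(s)=l'\alpha(s)+l\beta(s)$. At $s=1$ the triangle is non-degenerate and $\phi(1)=\pi$.

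Suppose that $\varphi(u)=0$ and $|u|=s$. After conjugating $u$ if necessary, $v=(-1)^jxu^l$ is the vertex of this triangle, and $1-v=(-1)^{j'}yu^{l'}$. Hence $v^{l'}/(1-v)^l=-x^{l'}/y^l$, so $\phi(s)$ must be an odd multiple of $\pi$.

Let $(s_0,1]$ be the maximal interval on which the triangle is non-degenerate; clearly $s_0>0$. On it, $v=xs^le^{i\alpha(s)}$ and $1-v=ys^{l'}e^{-i\beta(s)}$. Differentiating their sum with respect to $\log s$ gives
\[
\frac{l'-i\dot\beta}{l+i\dot\alpha}=-\frac{v}{1-v}.
\]
The right side has negative imaginary part, since $0<\alpha(s)+\beta(s)<\pi$. The imaginary part of the left side is $-\dot\phi/(l^2+\dot\alpha^2)$. Thus $\dot\phi>0$, and $0\le\phi<\pi$ on $[s_0,1)$. No zero has modulus in this range.

At $s_0$ the triangle is degenerate, and neither base angle equals $\pi$. Both are therefore zero, and $xs_0^l+ys_0^{l'}=1$. The triangle inequality then excludes zeros with $|u|<s_0$.
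\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
A test may discard observations, so it suffices to take $T=\lfloor P/2\rfloor-1$, which we assume is large. Put $\tau=1-1/T$ and $\Lambda=T^{L+2}$. All innovations have identity covariance.

\emph{Step 1: a bank of auxiliary nodes.} We construct a system on nodes $j=0,\dots,T-1$, together with a noiseless solution $x(t)\in\mathbb R^T$, $t\ge1-L$.

In the undirected case, where $L\ge2$, the nodes are uncoupled. Node $j$ has autoregressive polynomial $\varphi_j(\tau u)$, where $\varphi_j$ comes from Lemma~\ref{lem:osc} at $\omega_j=\pi j/T$. We take $x_j(t)=\tau^t\cos\{\omega_j(t+1/2)\}$.

In the directed case, node $j\ge1$ receives $\tau$ times the previous value of node $j-1$, and there are no other coefficients. We take $x_j(t)=\tau^t\mathbf 1\{j=t\}$.

In both cases the bank has three properties.
\begin{enumerate}
\item[(i)] Its strength is at most $\tau R^*\le R^*-1/T$.
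\item[(ii)] The matrix $E$ with rows $x(0)^\top,\dots,x(T-1)^\top$ has $\|E^{-1}\|_2\le4$. Indeed, $E$ is $\operatorname{diag}(\tau^t)$ times either the identity or the discrete cosine matrix. The latter has orthogonal columns of norm at least one, and $\tau^t\ge1/4$ for $t\le T$.
\item[(iii)] Started from $\Lambda x(1-L),\dots,\Lambda x(0)$, the noisy bank has trajectory $\Lambda x(t)+Z_t$ with $\E\|Z_t\|_2^2\le T^{2L}$ for $0\le t\le T$. For the chain, each coordinate of $Z_t$ has variance at most $T$. In the undirected case, $\varphi_j$ has no zero in the open disc, so the $i$th impulse response is at most $\binom{i+L-1}{L-1}\le(i+1)^{L-1}$ in modulus. Each variance is thus at most $T^{2L-1}$.
\end{enumerate}
Assign a separate bank to each of nodes 1 and 2. Any remaining node is isolated white noise. Start the banks as in (iii), and all other nodes at zero. The initial values are at most $2\Lambda\le P^\gamma$, and are the same in every model below.

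\emph{Step 2: two idealised mixtures that coincide.} For $\iota\in\{0,1\}$ and $v=(v_1,v_2)\in\mathbb R^{2T}$, let $\mathbb Q_{\iota,v}$ be the law under which the banks evolve on their own and
\[
X_{1,t}=\tfrac\iota2X_{2,t-L}+v_{1,t}+\varepsilon_{1,t},\qquad
X_{2,t}=\tfrac\iota2X_{1,t-L}+v_{2,t}+\varepsilon_{2,t}.
\]
Stack these two trajectories in $Y\in\mathbb R^{2T}$. The equations read $S_\iota Y=v+\varepsilon$, where $\|S_\iota-I\|_2\le1/2$. Hence $4S_\iota S_\iota^\top-I$ has eigenvalues in $[0,8]$, and we may use the prior
\[
\Pi_\iota=N(0,\,4S_\iota S_\iota^\top-I)
\]
for $v$. Under either mixture $\int\mathbb Q_{\iota,v}\,d\Pi_\iota(v)$, the vector $Y$ is $N(0,4I)$ and is independent of the other nodes. The two mixtures are therefore equal.

Let $\Pi_\iota'$ be $\Pi_\iota$ conditioned on $\|v\|_2\le T$. Since $\E\|v\|_2^2\le16T$, the total variation distance between $\Pi_\iota$ and $\Pi'_\iota$ is at most $16/T$.

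\emph{Step 3: realising the inputs by weak edges.} For $\|v\|_2\le T$ and $p=1,2$, put $b_p=(\Lambda E)^{-1}v_p$. Then
\[
b_p^\top\Lambda x(t-1)=v_{p,t},\qquad \|b_1\|_2^2+\|b_2\|_2^2\le\frac{16T^2}{\Lambda^2},\qquad \|b_p\|_1\le\frac{4T^{3/2}}{\Lambda}\le\frac1T .
\]
Let $\mathbb P_{\iota,v}$ be the autoregression \eqref{eq:model} obtained by joining node $p$ to its bank at lag one, in both directions, with weights $b_p$, and setting $(A_L)_{12}=(A_L)_{21}=\iota/2$. By (i), its strength is at most $R^*$. It is undirected if the banks are. Thus it belongs to $\mathcal M$ and satisfies $\mathcal H_\iota$.

Under both $\mathbb P_{\iota,v}$ and $\mathbb Q_{\iota,v}$, the law of $X_t$ given the past is Gaussian with identity covariance. The conditional means differ by $b_p^\top Z^{(p)}_{t-1}$ at node $p$, where $Z^{(p)}$ is the deviation of its bank from $\Lambda x$. On that bank they differ by $b_pX_{p,t-1}$. Under $\mathbb Q_{\iota,v}$, property (iii) holds and
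\[
\E\|Y\|_2^2\le4(\|v\|_2^2+2T)\le12T^2 .
\]
The chain rule for the Kullback--Leibler divergence gives
\[
\mathrm{KL}(\mathbb Q_{\iota,v}\,\|\,\mathbb P_{\iota,v})\le\frac12\cdot\frac{16T^2}{\Lambda^2}\big(T^{2L+1}+12T^2\big)\le\frac{104}{T}.
\]

\emph{Step 4: conclusion.} By Pinsker's inequality and Step 2, the two mixtures $\int\mathbb P_{\iota,v}\,d\Pi'_\iota(v)$ are within total variation distance
\[
2\big(16/T+\sqrt{52/T}\big)\le C/\sqrt P
\]
of each other. The two worst-case error probabilities of any test therefore sum to at least $1-C/\sqrt P$.

Finally, $(\Theta_L)_{12}$ equals $0$ under $\mathcal H_0$ and $-1/2$ under $\mathcal H_1$. An estimator with error below $1/4$ decides correctly between them. Its worst-case probability of failing to achieve this error is thus at least $(1-C/\sqrt P)/2$, which exceeds $1/3$ for large $P$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:gnar} and~\ref{cor:range}}\label{app:cor}

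\begin{proof}[Proof of Corollary~\ref{cor:gnar}]
The matrices $\tilde A_l=D^{1/2}A_lD^{-1/2}$ are symmetric. The symmetric matrix $\sum_l|\tilde A_l|$ is similar to $\sum_l|A_l|$, whose row sums are at most $R_0$. Its spectral norm is therefore at most $R_0$.

Proposition~\ref{prop:undirected} applies to the $\tilde A_l$. Undoing the similarity gives Assumption~\ref{ass:path}, with $\kappa$ multiplied by $\sqrt{d_{\max}}$. Assumption~\ref{ass:bounded} holds with $R=d_{\max}R_0$.

By \eqref{eq:top}, for $p\ne q$ we have $(\Theta_L)_{pq}=-\Omega_{pp}\beta_LG_{pq}/D_{pp}$. This is zero off the edges of $\mathcal N$, and has modulus at least $\beta/(\nu d_{\max})$ on them. For $C$ large, Theorem~\ref{thm:upper} makes the estimation error smaller than half this gap.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Suppose that $z_0\in\TT\setminus K$, and let $y$ be the nearest point of $K$ to $z_0$. By convexity, $z=z_0+s(z_0-y)$ is at distance $(1+s)|z_0-y|$ from $K$ for every $s\ge0$. Since $W(A_1)\subset K$, we have $\|(zI-A_1)^{-1}\|_2\le1/\operatorname{dist}(z,K)$.

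Keep the part of this ray from its last point on $\TT$ onwards. Along it,
\[
\|\cA(1/z)^{-1}\|_2=|z|\,\|(zI-A_1)^{-1}\|_2\le1+\frac1{|z_0-y|}.
\]
Its image under $z\mapsto1/z$, together with $0$, is a path satisfying Assumption~\ref{ass:path}. Theorem~\ref{thm:upper} gives the upper bound.

If $K\supset\TT$, then $K$ contains the closed unit disc. The directed models of Appendix~\ref{app:b} have strength at most one, so $\|A_1\|_2\le1$ by \eqref{eq:schur}. Their numerical ranges therefore lie in $K$, and the same lower bound applies.
\end{proof}

\end{document}
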